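\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\def\eop{\hfill\rule{2.5mm}{2.5mm}}
\def\pf{\par\smallbreak\noindent {\bf Proof.} \ }
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\LK}{\mathcal{L}_K}

\begin{document}

\title{\textbf{\Large Volumes, covering numbers and small balls for isotropic positive definite kernels with arbitrary Schoenberg coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-30pt}
\begin{center}
\parbox{13 cm}{{\small {\bf Abstract:} For $d\geq 2$ we determine, up to a factor depending only on $d$, the volume radius of the supremum norm unit ball in every finite sum of spaces of spherical harmonics on $\Sd$. This gives a lower bound for the covering numbers of the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of any continuous isotropic positive definite kernel, in terms of its Schoenberg coefficients, which need not be monotone. The bound has the exact order whenever the entropy is comparable to a function $h(\epsilon)\to\infty$ with $\epsilon^ph(\epsilon)$ non-decreasing for some $p<2$. For every such kernel, with no condition on its entropy, we also determine the small ball probabilities of the associated Gaussian field, up to a dimensional factor in the radius and an absolute factor in the probability. Examples show that $d\geq2$ and $p<2$ are needed.}}
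\end{center}

\section{Introduction}\label{intro}

The covering numbers of the unit ball of an RKHS in the supremum norm control the sample error of kernel methods (\cite{CS}) and the small ball probabilities of Gaussian processes (\cite{KL,LL}). For isotropic kernels on the sphere, Jord\~ao and Gonzalez (\cite{JG}) estimated them when the Schoenberg coefficients decrease geometrically or like a power, and they treated two-point homogeneous spaces in \cite{GJ}. Their lower bounds compare volumes after replacing the supremum norm by the $L^2$ norm, so that only a determinant remains. Spectral bounds for general kernels can be found in \cite{Tak}.

In this paper we compute what is lost in that replacement, on every finite dimensional rotation invariant subspace. We then show that the corrected determinant bound cannot be improved in order, for any isotropic kernel whose entropy grows regularly with exponent below $2$. The correction is unbounded in general, and it distinguishes kernels whose eigenvalues have the same order.

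We first describe the setting. Let $\Sd$ be the unit sphere of $\mathbb{R}^{d+1}$, $d\geq2$, and let $\sigma$ be its normalized surface measure. The norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\sigma$. The space $H^k(\Sd)$ of spherical harmonics of degree $k$ has dimension $\tau_k$, of order $(1+k)^{d-1}$, and a real orthonormal basis $\{S_{k,j}\}_j$. We write $P_k$ for the corresponding Legendre polynomial, with $P_k(1)=1$. By Schoenberg's theorem (\cite{Sch}), the continuous isotropic positive definite kernels are exactly the series
\begin{equation}\label{kernel}
K(x,y)=\sum_{k=0}^\infty a_kP_k(x\cdot y)=\sum_{k=0}^\infty\mu_k\sum_{j=1}^{\tau_k}S_{k,j}(x)S_{k,j}(y),\qquad \mu_k:=\frac{a_k}{\tau_k},
\end{equation}
with $a=\{a_k\}$ non-negative and summable. We assume only that $a\neq0$. The functions $\sqrt{\mu_k}S_{k,j}$ with $a_k>0$ form an orthonormal basis of the RKHS $\mathcal{H}_K$. We denote by $B_K$ its unit ball and by $I_K:\mathcal{H}_K\to C(\Sd)$ the embedding. The covering number $\Cv(\epsilon,I_K)$ is the least number of closed balls of radius $\epsilon$ in $C(\Sd)$ that cover $B_K$.

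All our results use the following weights and blocks of degrees. For real $n\geq1$, put
$$
w_k(n):=\ln\left(e+\frac{k^d}{n}\right),\qquad \Lambda_l(n):=\{k\geq0:\ 2^l\leq w_k(n)<2^{l+1}\},\quad l=0,1,\ldots.
$$
For a finite non-empty set $E$ of degrees, let $\mathcal{V}_E:=\bigoplus_{k\in E}H^k(\Sd)$ and $N:=\dim\mathcal{V}_E$, and define
\begin{equation}\label{omega}
\pi_l:=\frac1N\sum_{k\in E\cap\Lambda_l(N)}\tau_k,\qquad
\omega(E):=\prod_{l:\,\pi_l>0}\left(\frac{2^l}{\pi_l}\right)^{\pi_l/2}\geq1.
\end{equation}

The first result concerns volumes. For trigonometric polynomials with prescribed frequencies this problem was studied by Kashin and Temlyakov (\cite{KT}), and there the answer depends on the arithmetic of the frequencies. On $\Sd$ one formula covers all sets of degrees.

\begin{thm}\label{thmvol} Let $d\geq2$. There exists $A=A(d)$ such that, for every finite non-empty set $E$ of degrees,
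$$
\frac{1}{A\,\omega(E)}\leq\left(\frac{\operatorname{vol}\{f\in\mathcal{V}_E:\|f\|_\infty\leq1\}}{\operatorname{vol}\{f\in\mathcal{V}_E:\|f\|_2\leq1\}}\right)^{1/N}\leq\frac{A}{\omega(E)}.
$$
\end{thm}

For instance, $\omega(\{0,\ldots,m\})$ is bounded in $m$, while $\omega(\{m\})$ has order $\sqrt{\ln m}$. In general $\omega(E)$ also contains the exponential of half the Shannon entropy of $\{\pi_l\}$.

For the second result we introduce the corrected determinant bound
$$
\LK(\epsilon):=\sup_E\ \sum_{k\in E}\tau_k\ln\frac{\omega(E)\sqrt{\mu_k}}{\epsilon},\qquad\epsilon>0,
$$
where $E$ runs over the finite subsets of $\{k:a_k>0\}$ and the empty set contributes $0$. The bound used in \cite{JG} is the term $E=\{0,\ldots,m\}$ with $\omega(E)$ replaced by $1$. The principle that volumes, taken over all subspaces, govern entropy exponents below $2$ goes back to Milman and Pisier (\cite{MP}). Here the invariant subspaces suffice, and no logarithm is lost.

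\begin{thm}\label{thmcov} Let $d\geq2$ and $0<p<2$. There exist $A=A(d)$ and $A'=A'(d,p)$ such that, for every kernel \eqref{kernel} and every $\epsilon>0$,
$$
\LK(A\epsilon)\leq\ln\Cv(\epsilon,I_K)\leq A'\Big(1+\sup_{0<t\leq1}t^p\LK(t\epsilon)\Big).
$$
\end{thm}

In particular, for $0<p<2$ the condition $\LK(\epsilon)=O(\epsilon^{-p})$ on the coefficients is necessary and sufficient for $\ln\Cv(\epsilon,I_K)=O(\epsilon^{-p})$.

The third result is the Gaussian counterpart of Theorem \ref{thmcov}, and it needs no supremum over $t$. Let $\xi_{k,j}$ be independent standard normal variables. The centered Gaussian field with covariance $K$ and its small ball function are
$$
X_a:=\sum_{k,j}\sqrt{a_k/\tau_k}\;\xi_{k,j}S_{k,j},\qquad \varphi_K(\epsilon):=-\ln\mathbb{P}(\|X_a\|_\infty\leq\epsilon)\in[0,\infty].
$$
The supremum is taken over a fixed countable dense set. For a sequence $b$ with $0\leq b\leq a$, we write $b_{\geq k}:=\sum_{j\geq k}b_j$ and $w_{-1}:=0$, and we put
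$$
J(b):=\frac12\sum_{k:\,a_k>0}\tau_k\ln\frac{a_k}{b_k},\qquad
D_n(b):=\sum_{k=0}^\infty\Big(\sqrt{w_k(n)}-\sqrt{w_{k-1}(n)}\Big)\sqrt{b_{\geq k}}.
$$
Thus $J(b)$ is a cost for reducing the coefficients from $a$ to $b$, and $D_n(b)$ is a truncated Dudley integral. With $\inf\emptyset=\infty$, let
$$
\Psi_K(\epsilon):=\inf\{n+J(b):\ n\geq1,\ 0\leq b\leq a,\ D_n(b)\leq\epsilon\}.
$$

The condition $D_1(a)<\infty$ is a boundedness condition of Salem--Zygmund type; for boundedness criteria on groups and manifolds see \cite{MaP,Im}. Small ball estimates for spherical fields with regular spectrum are discussed in \cite{Car}. For general Gaussian processes, \cite{KL,LL} and, recently, \cite{Mou} relate small ball probabilities to metric entropy and other geometric quantities. The next theorem expresses them through the spectrum, with no regularity assumption.

\begin{thm}\label{thmsmall} Let $d\geq2$. There exists $A=A(d)$ such that, for every kernel \eqref{kernel} and every $\epsilon>0$,
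$$
\Psi_K(A\epsilon)-2\leq\varphi_K(\epsilon)\leq\Psi_K(\epsilon/A).
$$
\end{thm}

The upper estimate for $\varphi_K$ follows from the standard use of \v{S}id\'ak's inequality, and the main work is in the opposite direction. There we combine the coupling from Talagrand's proof of the transportation inequality (\cite{Tal}) with a Gaussian analogue of a Riesz product, namely the odd part of Kahane's multiplicative chaos (\cite{Kah}). Sharp uniform norm entropy bounds for classes of mixed smoothness were obtained recently in \cite{BNU,MT}, and \cite{MT} also isolates the linear part of a random expansion. In our setting, the decay of the Legendre polynomials makes the non-linear part small, uniformly over all spectra.

Throughout, $A$ denotes a positive constant that may change from line to line and depends only on $d$, unless we say otherwise. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$, and $\ln_+:=\max\{\ln,0\}$.

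Section \ref{prelim} contains four auxiliary propositions. The three theorems are proved in Subsections \ref{sub1}, \ref{sub2} and \ref{sub3}. In Section \ref{conseq} we derive exact orders, and we construct a kernel whose entropy carries an iterated logarithm. Section \ref{final} discusses the assumptions $d\geq2$ and $p<2$.

\section{The Gaussian field and the embedding $\mathcal{H}_K\hookrightarrow C(\Sd)$}\label{prelim}

We abbreviate $(k,j)$ to $i$, and in a sum over $i$ the letter $k$ stands for the degree of $i$. We use three classical facts.
\begin{enumerate}
\item[g1.] (\cite{Sid}) For a centered Gaussian vector $(g_1,\ldots,g_m)$ and $r_1,\ldots,r_m\geq0$, we have $\mathbb{P}(|g_j|\leq r_j\mbox{ for all }j)\geq\prod_j\mathbb{P}(|g_j|\leq r_j)$.
\item[g2.] If $K_m$ is the sum of the terms $k\leq m$ in \eqref{kernel}, then $\varphi_{K_m}(\epsilon)\leq\varphi_K(\epsilon)$, by Anderson's inequality (\cite{And}). Moreover $\varphi_{K_m}(\epsilon)\to\varphi_K(\epsilon)$, by almost sure convergence at each point and Fatou's lemma.
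\item[g3.] (\cite{KL}) $\ln\Cv(\epsilon,I_K)\leq\varphi_K(r)+2r^2/\epsilon^2$ for all $r,\epsilon>0$.
\end{enumerate}
The functional $D_n$ is monotone and countably subadditive in $b$. Since $D_n(b)=\int_0^\infty(\sum_{w_k(n)\geq u^2}b_k)^{1/2}du$, it satisfies
\begin{equation}\label{blocks}
\frac14\sum_{l\geq0}\sqrt{2^lB_l}\leq D_n(b)\leq\sqrt2\sum_{l\geq0}\sqrt{2^lB_l},\qquad B_l:=\sum_{k\in\Lambda_l(n)}b_k.
\end{equation}

\begin{prop}\label{sidak} Let $n\geq1$ and $0\leq b\leq a$, with $J(b)$ and $D_n(b)$ finite. Then, for every $\epsilon>0$,
$$
\varphi_K(AD_n(b))\leq n+J(b)\qquad\mbox{and}\qquad\ln\Cv(\epsilon,I_K)\leq n+J(b)+A\,\frac{D_n(b)^2}{\epsilon^2}.
$$
\end{prop}

\pf By g3 it is enough to prove the first inequality, and by g2 we may assume that $a$ is finitely supported. Let $X^l$ be the part of $X_b$ with degrees in $\Lambda_l(n)$. It has variance $B_l$ at each point and degree at most $m_l:=(ne^{2^{l+1}})^{1/d}$. By Bernstein's inequality on great circles, $\|X^l\|_\infty$ is at most twice the maximum of $|X^l|$ on a $1/(2m_l)$-net, and we can choose the net with at most $Ane^{2^{l+1}}$ points.

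By g1, the probability that $|X^l|\leq R\sqrt{2^lB_l}$ on the $l$-th net, for all $l$, is at least
$$
\prod_{l\geq0}\big(1-e^{-R^22^{l-1}}\big)^{Ane^{2^{l+1}}}\geq e^{-n},
$$
if $R=R(d)$ is large. Hence $\mathbb{P}(\|X_b\|_\infty\leq8RD_n(b))\geq e^{-n}$, by \eqref{blocks}.

For $0<v'\leq v$, the centered normal density of variance $v$ is at least $\sqrt{v'/v}$ times the one of variance $v'$. So the law of $X_a$ dominates $e^{-J(b)}$ times the law of $X_b$, and the first inequality follows. \eop

\medskip

We call a finitely supported non-negative sequence $c$ \emph{$n$-admissible} if
\begin{equation}\label{adm}
\sum_{j\leq k}c_j\leq w_k(n)\qquad\mbox{and}\qquad c_k\leq\frac{\tau_k\,w_k(n)^2}{n},\qquad k=0,1,\ldots.
\end{equation}
The field $X_c$ can have arbitrarily large variance. The next proposition shows that a perturbation with small Fourier coefficients gives it bounded mean $L^1$ norm. This is the only step in the proofs of the theorems that needs $d\geq2$.

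\begin{prop}\label{test} There exists $A_0=A_0(d)$ with the following property. If $n\geq1$ and $c$ is $n$-admissible, then there is a random continuous function $Z$, determined by $X_c$, such that $Z_i:=\langle Z,S_i\rangle$ satisfies
$$
\Ex\|X_c+Z\|_1\leq A_0,\qquad\Ex[\xi_iZ_i]=0,\qquad\Ex Z_i^2\leq\frac1{72n},\qquad\mbox{for all }i.
$$
\end{prop}

\pf Let $\Gamma(x,y):=\sum_kc_kP_k(x\cdot y)$, regarded as a function of $y$ for fixed $x$. We first show that
\begin{equation}\label{cubic}
\int_{\Sd}|\Gamma|^3e^{|\Gamma|/64}\,d\sigma\leq\frac An.
\end{equation}
The classical estimate (\cite[Theorem 7.32.2]{Sz})
\begin{equation}\label{legendre}
|P_k(\cos\vartheta)|\leq\min\{1,A(k\sin\vartheta)^{-(d-1)/2}\},\qquad k\geq1,\quad0<\vartheta<\pi,
\end{equation}
gives $\int|P_k(x\cdot y)|^6d\sigma(y)\leq Ak^{-d}$, because $3(d-1)>d$.

Let $\Gamma_l$ be the part of $\Gamma$ with degrees in $\Lambda_l(n)$. By \eqref{adm},
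$$
\|\Gamma_l\|_\infty\leq2^{l+1},\qquad\|\Gamma_l\|_2^2=\sum_{k\in\Lambda_l(n)}\frac{c_k^2}{\tau_k}\leq\frac{8^{l+1}}n.
$$
If $l\geq1$ and $k\in\Lambda_l(n)$, then $k^d\geq ne^{2^l}/2$. The triangle inequality then gives $\|\Gamma_l\|_6^6\leq A\,64^le^{-2^l}/n$, and H\"older's inequality gives
$$
\|\Gamma_l\|_3^3\leq\big(\|\Gamma_l\|_2^2\big)^{3/4}\big(\|\Gamma_l\|_6^6\big)^{1/4}\leq A\,16^le^{-2^l/4}/n.
$$
The last bound also holds for $l=0$, since $\|\Gamma_0\|_3^3\leq16/n$. Summing the norms, we find that $\Gamma_{\geq l}:=\sum_{j\geq l}\Gamma_j$ satisfies
$$
\|\Gamma_{\geq l}\|_3^3\leq Ae^{-2^l/8}/n,\qquad l=0,1,\ldots.
$$
The case $l=0$ bounds the contribution of $\{|\Gamma|\leq2\}$ to \eqref{cubic}. By \eqref{adm} we have $|\Gamma-\Gamma_{\geq l}|\leq2^l$, so $|\Gamma|\leq2|\Gamma_{\geq l}|$ on the set $\{2^{l+1}<|\Gamma|\leq2^{l+2}\}$. This set contributes at most $Ae^{2^l/16}e^{-2^l/8}/n$, and summation over $l\geq0$ proves \eqref{cubic}.

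Now let $0<t\leq1/8$ and $v:=\sum_kc_k$, and define
$$
H:=t^{-1}e^{-t^2v/2}\sinh(tX_c),\qquad Z:=H-X_c.
$$
Since $\Ex\cosh(tX_c(x))=e^{t^2v/2}$, we have $\Ex|H(x)|\leq1/t$. The same identity and Gaussian integration by parts give $\Ex[\xi_iH(x)]=\Ex[\xi_iX_c(x)]$. Thus $Z(x)$ is uncorrelated with every $\xi_i$. Finally, $\Ex[H(x)H(y)]=t^{-2}\sinh(t^2\Gamma(x,y))$, whence
$$
|\Ex[Z(x)Z(y)]|=t^{-2}\big|\sinh(t^2\Gamma)-t^2\Gamma\big|\leq t^4|\Gamma|^3e^{|\Gamma|/64}.
$$
By \eqref{cubic} and Schur's test, $\Ex Z_i^2\leq At^4/n$. We fix $t$ with $At^4\leq1/72$ and take $A_0:=1/t$. \eop

\medskip

The next statement is contained in the argument of \cite{Tal}. We include the short proof.

\begin{prop}\label{coupling} Let $\varrho$ be a log-concave probability density on $\mathbb{R}^N$ that is positive and continuous on a convex body and vanishes outside it. Let $\xi$ be a standard Gaussian vector in $\mathbb{R}^N$. Then there is a function $U$ of $\xi$, with density $\varrho$, such that $\alpha_i:=\Ex[\xi_iU_i]>0$ and
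$$
-\Ex\ln\varrho(U)\leq\frac N2\ln(2\pi e)+\sum_{i=1}^N\ln\alpha_i.
$$
\end{prop}

\pf Define successively $U_i:=T_i(\xi_i)$, where $T_i$ is the increasing map that carries the standard normal law to the conditional law of the $i$-th coordinate, given that the previous ones equal $U_1,\ldots,U_{i-1}$. The conditional density is log-concave, so it is positive and continuous inside a bounded interval. Hence $T_i$ is bounded and of class $C^1$, with $T_i'>0$, and
$$
\varrho(U)\prod_iT_i'(\xi_i)=(2\pi)^{-N/2}e^{-|\xi|^2/2}.
$$
Integration by parts in $\xi_i$ gives $\Ex T_i'(\xi_i)=\alpha_i$, so $\Ex\ln T_i'(\xi_i)\leq\ln\alpha_i$ by Jensen's inequality. Taking logarithms and expectations in the identity above finishes the proof. \eop

\medskip

The last proposition links the sequences $b$ of Proposition \ref{sidak} with the sequences $c$ of Proposition \ref{test}. It uses the strictly convex function $\psi(x):=(x^2-1)/2-\ln x$, $x>0$.

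\begin{prop}\label{optim} Suppose that $F:=\{k:a_k>0\}$ is finite, and let $\eta>0$. For every $n\geq1$ there exist numbers $\beta_k\in(0,1)$, $k\in F$, depending continuously on $n$, and an $n$-admissible sequence $c$ supported on $F$, such that
\begin{equation}\label{euler}
\frac1{\beta_k}-\beta_k=\frac n\eta\,\frac{\sqrt{a_kc_k}}{\tau_k},\qquad k\in F.
\end{equation}
Moreover, the sequence $b_k:=\beta_k^2a_k$, extended by $0$ outside $F$, satisfies
\begin{equation}\label{Dbound}
D_n(b)\leq\eta\Big(2+\frac\nu n\Big),\qquad\mbox{where}\quad\nu:=\sum_{k\in F}\tau_k(1-\beta_k^2).
\end{equation}
\end{prop}

\pf Write $s:=n/\eta$, $w_j:=w_j(n)$ and $\Delta_j:=\sqrt{w_j}-\sqrt{w_{j-1}}$. For $\beta\in(0,\infty)^F$ and $b_k=\beta_k^2a_k$, consider
$$
\sum_{k\in F}\tau_k\psi(\beta_k)+s\sum_{j\leq\max F}\Delta_jr_j,\qquad r_j:=\big(b_{\geq j}+\eta^2w_j^{-2}\big)^{1/2}.
$$
This function is smooth in $(\beta,n)$, has positive definite Hessian in $\beta$, and tends to infinity when some $\beta_k$ tends to $0$ or $\infty$. So it has a unique minimizer, which is continuous in $n$ by the implicit function theorem.

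At the minimizer put $\theta_k:=\sum_{j\leq k}\Delta_j/r_j$ and $c_k:=\theta_k^2b_k$. The vanishing of the gradient reads
\begin{equation}\label{gradient}
\tau_k(1-\beta_k^2)=s\,\theta_kb_k,\qquad k\in F.
\end{equation}
This is \eqref{euler}, and it shows that $\beta_k<1$.

Since $r_j\geq\eta/w_j$, we have $\theta_k\leq w_k^{3/2}/\eta$, and \eqref{gradient} gives $c_k\leq\theta_k\tau_k/s\leq\tau_kw_k^2/n$. By Minkowski's inequality,
$$
\Big(\sum_{m\leq k}c_m\Big)^{1/2}\leq\sum_{j\leq k}\frac{\Delta_j}{r_j}\Big(\sum_{j\leq m\leq k}b_m\Big)^{1/2}\leq\sum_{j\leq k}\Delta_j=\sqrt{w_k}.
$$
Thus $c$ is $n$-admissible.

Finally, we sum \eqref{gradient} and use $b_{\geq j}/r_j\geq\sqrt{b_{\geq j}}-\eta/w_j$ to obtain
$$
\frac\nu s=\sum_j\Delta_j\frac{b_{\geq j}}{r_j}\geq D_n(b)-\eta\sum_j\frac{\Delta_j}{w_j}.
$$
The last sum is at most $1+\int_1^\infty u^{-2}du=2$, which gives \eqref{Dbound}. \eop

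\section{Estimates for the volumes, the covering numbers and the small balls}\label{estimates}

Each theorem is the combination of an upper and a lower estimate, which we state separately.

\subsection{Proof of Theorem \ref{thmvol}}\label{sub1}

We identify $\mathcal{V}_E$ with $\mathbb{R}^N$ through the basis $\{S_i\}$ and write $Q_E:=\{f\in\mathcal{V}_E:\|f\|_\infty\leq1\}$. The $N$-th root of the volume of the Euclidean unit ball has order $N^{-1/2}$, so the theorem follows from the next two propositions.

\begin{prop}\label{volupper} We have $\operatorname{vol}(Q_E)^{1/N}\leq A/(\sqrt N\,\omega(E))$.
\end{prop}

\pf Put $c_k:=0$ for $k\notin E$, and
$$
c_k:=\frac{\tau_k}N\,\frac{2^{l-1}}{\pi_l+2^{-l}},\qquad k\in E\cap\Lambda_l(N).
$$
On $\Lambda_l(N)$ we have $c_k\leq4^l\tau_k/N$ and $\sum c_k\leq2^{l-1}$, so $c$ is $N$-admissible. Since $(1+2^{-l}/\pi_l)^{\pi_l}\leq e^{2^{-l}}$, we also have
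\begin{equation}\label{cmean}
\prod_i\Big(\frac{c_k}{\tau_k}\Big)^{1/(2N)}\geq\frac{\omega(E)}{e\sqrt{2N}}.
\end{equation}

Let $Z$ be given by Proposition \ref{test} with $n=N$. Apply Proposition \ref{coupling} to the uniform density on $Q_E$, and put $f:=\sum_iU_iS_i$. Then $\|f\|_2\leq\|f\|_\infty\leq1$, and therefore
$$
\sum_i\alpha_i\sqrt{\frac{c_k}{\tau_k}}=\Ex\langle f,X_c+Z\rangle-\Ex\langle f,Z\rangle\leq A_0+\Big(\sum_i\Ex Z_i^2\Big)^{1/2}\leq A_0+1.
$$
Here $i$ runs over the $N$ indices of $\mathcal{V}_E$. The inequality between the arithmetic and geometric means, together with \eqref{cmean}, now gives
$$
\operatorname{vol}(Q_E)^{1/N}\leq\sqrt{2\pi e}\,\prod_i\alpha_i^{1/N}\leq\sqrt{2\pi e}\;\frac{A_0+1}N\;\frac{e\sqrt{2N}}{\omega(E)},
$$
as required. \eop

\begin{prop} We have $\operatorname{vol}(Q_E)^{1/N}\geq1/(A\sqrt N\,\omega(E))$.
\end{prop}

\pf Put $b_k:=\tau_k\pi_l/(2^lN)$ for $k\in E\cap\Lambda_l(N)$, and $b_k:=0$ for $k\notin E$. Then $2^lB_l=\pi_l^2$, so $D_N(b)\leq\sqrt2$ by \eqref{blocks}. Proposition \ref{sidak} with $a=b$ gives $\mathbb{P}(X_b\in AQ_E)\geq e^{-N}$. The density of $X_b$ on $\mathcal{V}_E$ is at most
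$$
\prod_{k\in E}(2\pi b_k/\tau_k)^{-\tau_k/2}=\big(N\omega(E)^2/2\pi\big)^{N/2},
$$
and the estimate follows. \eop

\subsection{Proof of Theorem \ref{thmcov}}\label{sub2}

\begin{prop} Let $0<p<2$, $\epsilon>0$ and $M:=\sup_{0<t\leq1}t^p\LK(t\epsilon)$. Then $\ln\Cv(\epsilon,I_K)\leq A'(1+M)$, with $A'=A'(d,p)$.
\end{prop}

\pf In this proof $A'$ may change from line to line. Assume $M<\infty$, and put $n:=1+M$ and $\eta:=\epsilon\sqrt n$. By g3 it suffices to show that $\varphi_K(A'\eta)\leq A'n$. We will use only that $\LK(t\epsilon)\leq t^{-p}M$ for $0<t\leq1$, and this property passes to the truncations $K_m$. By g2 we may therefore assume that $a$ is finitely supported.

Take $\beta$, $b$, $c$ and $\nu$ from Proposition \ref{optim}, and put $u_k:=1/\beta_k-\beta_k$. Let $E\subset F$ be non-empty, $N=\dim\mathcal{V}_E$ and $x:=N/n$. Formula \eqref{euler} says that
$$
\frac{\sqrt{\mu_k}}\epsilon=u_k\sqrt x\,\Big(\frac{Nc_k}{\tau_k}\Big)^{-1/2},\qquad k\in E.
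$$
Since $w_k(n)\leq(1+\ln_+x)w_k(N)$, the sum of $c_k$ over $\Lambda_l(N)$ is at most $2^{l+1}(1+\ln_+x)$. The concavity of the logarithm, applied in each block, yields
$$
\sum_{k\in E}\tau_k\ln\frac{Nc_k}{\tau_k}\leq N\sum_{l:\,\pi_l>0}\pi_l\ln\frac{2^{l+1}(1+\ln_+x)}{\pi_l}=N\ln\big(2(1+\ln_+x)\,\omega(E)^2\big).
$$
Consequently, for every $t>0$,
\begin{equation}\label{Llower}
\LK(t\epsilon)\geq\sum_{k\in E}\tau_k\ln\frac{u_k\,g(x)}t,\qquad g(x):=\Big(\frac{x}{2+2\ln_+x}\Big)^{1/2}.
\end{equation}

We apply \eqref{Llower} twice. First take $E=\{k:u_k\geq1\}$ and $t=1$. The function $-x\ln g(x)$ is bounded above on $(0,\infty)$, so
\begin{equation}\label{large}
\sum_k\tau_k\ln_+u_k\leq M+An\leq A'n.
\end{equation}
This also holds when that set $E$ is empty.

Next let $0<u\leq1$, take $E=\{k:u_k\geq u\}$, and suppose that $x>1$. For $t:=ug(x)/e$, inequality \eqref{Llower} gives $\LK(t\epsilon)\geq N>M\geq\LK(\epsilon)$. Since $\LK$ is non-increasing, $t<1$. Therefore $N\leq t^{-p}M$, which implies $xg(x)^p\leq(e/u)^p$. As $p<2$, we can fix $q$ with $p<q<1+p/2$, and then $x^q\leq A'xg(x)^p$. Thus $x\leq A'u^{-p/q}$, and this bound is trivially true when $x\leq1$. Integrating over $u$, we obtain
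\begin{equation}\label{small}
\sum_k\tau_k\min\{1,u_k\}=\int_0^1\sum_{k:\,u_k\geq u}\tau_k\;du\leq A'n.
\end{equation}

Now $\ln(1/\beta_k)\leq\ln(1+u_k)\leq\ln_+u_k+\min\{1,u_k\}$, so \eqref{large} and \eqref{small} give $J(b)\leq A'n$. Also $\nu\leq2J(b)$, and hence $D_n(b)\leq A'\eta$ by \eqref{Dbound}. Proposition \ref{sidak} gives $\varphi_K(A'\eta)\leq A'n$. \eop

\begin{prop} For every $\epsilon>0$ we have $\LK(A\epsilon)\leq\ln\Cv(\epsilon,I_K)$.
\end{prop}

\pf Let $E\subset\{k:a_k>0\}$ be finite and non-empty. The set $B_K\cap\mathcal{V}_E$ is an ellipsoid with $\tau_k$ semiaxes of length $\sqrt{\mu_k}$ for each $k\in E$. A ball of radius $\epsilon$ in $C(\Sd)$ meets $\mathcal{V}_E$ in a subset of a translate of $2\epsilon Q_E$. Comparing volumes and using Proposition \ref{volupper}, we get
$$
\Cv(\epsilon,I_K)\geq\prod_{k\in E}\Big(\frac{\omega(E)\sqrt{\mu_k}}{A\epsilon}\Big)^{\tau_k}.
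$$
It remains to take the supremum over $E$. \eop

\subsection{Proof of Theorem \ref{thmsmall}}\label{sub3}

The upper estimate is the first inequality of Proposition \ref{sidak}. The lower estimate is the following.

\begin{prop} If $\varphi_K(\epsilon)<\infty$, then there exist $n\geq1$ and $0\leq b\leq a$ such that
$$
n+J(b)\leq\varphi_K(\epsilon)+2\qquad\mbox{and}\qquad D_n(b)\leq12(A_0+1)\epsilon.
$$
\end{prop}

\pf Assume first that $a$ is finitely supported. Put $\eta:=2(A_0+1)\epsilon$ and apply Proposition \ref{optim}. The quantity $\nu=\nu(n)$ is continuous and bounded in $n$. If $\nu(1)\leq4$ we take $n=1$, and otherwise we take $n$ with $\nu(n)=4n$. In both cases $\nu\leq4n$, so \eqref{Dbound} gives
\begin{equation}\label{six}
\sqrt{b_{\geq0}}\leq D_n(b)\leq6\eta.
\end{equation}

Apply Proposition \ref{coupling} to the standard Gaussian density conditioned on the convex body $\{z:\|\sum_i\sqrt{\mu_k}z_iS_i\|_\infty\leq\epsilon\}$. Put $f:=\sum_i\sqrt{\mu_k}U_iS_i$ and $W_i:=U_i-\alpha_i\xi_i$. Then $\|f\|_\infty\leq\epsilon$ and $\Ex U_i^2=\alpha_i^2+\Ex W_i^2$, and the conclusion of that proposition becomes
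\begin{equation}\label{step1}
\varphi_K(\epsilon)\geq\sum_i\psi(\alpha_i)+\frac12\sum_i\Ex W_i^2.
\end{equation}

By convexity,
$$
\psi(\alpha_i)\geq\psi(\beta_k)+\psi'(\beta_k)(\alpha_i-\beta_k)=\ln\frac1{\beta_k}+\frac{1-\beta_k^2}2-\Big(\frac1{\beta_k}-\beta_k\Big)\alpha_i.
$$
Let $s:=n/\eta$. We sum over $i$, using \eqref{euler} and $\Ex\langle f,X_c\rangle=\sum_i\alpha_i\sqrt{a_kc_k}/\tau_k$, and obtain
\begin{equation}\label{step2}
\sum_i\psi(\alpha_i)\geq J(b)+\frac\nu2-s\,\Ex\langle f,X_c\rangle.
\end{equation}

With $Z$ from Proposition \ref{test}, we have
$$
\Ex\langle f,X_c\rangle\leq A_0\epsilon-\sum_i\sqrt{\mu_k}\,\Ex[U_iZ_i].
$$
We split the last sum in two. There are at most $2\nu\leq8n$ indices $i$ with $\beta_k^2\leq1/2$. Since $\|f\|_2\leq\epsilon$, their contribution is at most $\epsilon(8n/72n)^{1/2}\leq\epsilon$ in absolute value. For the other indices we have $a_k\leq2b_k$, and we use $\Ex[U_iZ_i]=\Ex[W_iZ_i]$. By \eqref{six},
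$$
s\sum_{i:\,\beta_k^2>1/2}\sqrt{\mu_k}\,|\Ex[W_iZ_i]|\leq\frac12\sum_i\Ex W_i^2+\frac{s^2}2\,\frac{2b_{\geq0}}{72n}\leq\frac12\sum_i\Ex W_i^2+\frac n2.
$$
Since $s(A_0+1)\epsilon=n/2$, we conclude that $s\,\Ex\langle f,X_c\rangle\leq n+\frac12\sum_i\Ex W_i^2$. Together with \eqref{step1} and \eqref{step2}, this gives
$$
\varphi_K(\epsilon)\geq J(b)+\frac\nu2-n.
$$
The right side equals $n+J(b)$ if $\nu=4n$, and it is at least $n+J(b)-2$ if $n=1$. This settles the finitely supported case.

For general $a$, we apply that case to each non-zero truncation $K_m$. By g2 we obtain $n_m\geq1$ and sequences $0\leq b^{(m)}\leq a$ with $D_{n_m}(b^{(m)})\leq6\eta$ and
$$
n_m+\frac12\sum_{k\leq m,\ a_k>0}\tau_k\ln\frac{a_k}{b_k^{(m)}}\leq\varphi_K(\epsilon)+2.
$$
Along a subsequence, $n_m\to n$ and $b_k^{(m)}\to b_k$ for every $k$. All the terms involved are non-negative, so Fatou's lemma gives both inequalities for $n$ and $b$. \eop

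\section{Exact orders of the covering numbers}\label{conseq}

From here on, asymptotic relations in $\epsilon$ refer to $\epsilon\to0^+$, and constants may depend on $K$, $p$ and $h$.

\begin{cor}\label{order} Let $K$ be given by \eqref{kernel}. Let $h$ be a positive function such that $h(\epsilon)\to\infty$ and $\epsilon^ph(\epsilon)$ is non-decreasing near $0$, for some $0<p<2$. Then
\begin{itemize}
\item[I)] $\ln\Cv(\epsilon,I_K)=O(h(\epsilon))$ if and only if $\LK(\epsilon)=O(h(\epsilon))$;
\item[II)] $\ln\Cv(\epsilon,I_K)\asymp h(\epsilon)$ if and only if $\LK(\epsilon)\asymp h(\epsilon)$.
\end{itemize}
\end{cor}

\pf For small $\epsilon$ and $0<t\leq1$ we have $h(t\epsilon)\leq t^{-p}h(\epsilon)$. With this, Theorem \ref{thmcov} gives I) and the ``if'' part of II).

Suppose that $\ln\Cv(\epsilon,I_K)\asymp h(\epsilon)$, and fix $q\in(p,2)$. Theorem \ref{thmcov} with exponent $q$ gives $\sup_{t\leq1}t^q\LK(t\epsilon)\geq\kappa h(\epsilon)$ for some $\kappa>0$ and all small $\epsilon$. By I), $t^q\LK(t\epsilon)\leq At^{q-p}h(\epsilon)$, which is at most $\kappa h(\epsilon)/2$ when $t$ is below a fixed $t_0\in(0,1)$. Hence $\LK(t_0\epsilon)\geq\kappa h(\epsilon)\geq\kappa t_0^ph(t_0\epsilon)$. \eop

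\medskip

Under a pointwise power bound on the coefficients, the factor $\omega(E)$ does not change the exponent.

\begin{prop}\label{power} If $\mu_k=O(k^{-2d/p})$ for some $0<p\leq2$, then $\LK(\epsilon)=O(\epsilon^{-p})$.
\end{prop}

\pf Jensen's inequality gives $\sum_l\pi_l\ln(2^{-l-1}/\pi_l)\leq0$, so $\omega(E)\leq\sqrt2\prod_{k\in E}w_k(N)^{\tau_k/N}$. List the basis of $\mathcal{V}_E$ by increasing degree. If the $m$-th element has degree $k$, then $m\leq A(1+k)^d$ and $m\leq N$, whence
$$
\sqrt{\mu_k}\,w_k(N)\leq A\big((1+k)^{-d}+N^{-1}\big)^{1/p}\leq Am^{-1/p}.
$$
As $N!\geq(N/e)^N$, the term of $E$ in $\LK(\epsilon)$ is at most $N\ln(AN^{-1/p}/\epsilon)$. This is $O(\epsilon^{-p})$ uniformly in $N$. \eop

\medskip

Let $\rho>1$ and $p=2d/(d+\rho-1)$. If $a_k=O(k^{-\rho})$, then $\ln\Cv(\epsilon,I_K)=O(\epsilon^{-p})$ by the last two results. If $a_k\geq\kappa k^{-\rho}$ for $k\geq1$, the sets $E=\{1,\ldots,m\}$ give a lower bound of the same order. We thus recover the known order for Sobolev balls (\cite{BS,WW}). In particular, the exponent $p/4$ in \cite[Theorem 1.2(II)]{JG} can be raised to $p$ and no further.

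The next kernel has eigenvalues of the same order as a Sobolev kernel, but larger entropy.

\begin{prop}\label{example} Let $0<p<2$. For $l\geq0$, let $G_l$ be the set of odd multiples of $2^{2^l}$. Define
$$
x_k:=2^{-2^l}k^d,\qquad a_k:=\tau_k\,2^{-l}x_k^{-2/p},\qquad k\in G_l,
$$
and $a_k:=0$ for all other $k$. Then $a$ is summable, the number of eigenvalues $\mu_k\geq\epsilon^2$, counted with multiplicity, has order $\epsilon^{-p}$, and
$$
\ln\Cv(\epsilon,I_K)\asymp\epsilon^{-p}\big[\ln\ln(1/\epsilon)\big]^{1+p/2}.
$$
\end{prop}

\pf Let $N_l(x)$ be the sum of $\tau_k$ over the $k\in G_l$ with $x_k\leq x$. It vanishes for $x<2^{(d-1)2^l}$. Otherwise $N_l(x)\asymp x$, uniformly in $l$, because $\tau_k\asymp k^{d-1}$. This gives $\sum_{k\in G_l}a_k\leq A2^{-l}$, and the number of eigenvalues in question is $\sum_lN_l(2^{-lp/2}\epsilon^{-p})\asymp\epsilon^{-p}$.

For large $x$, let $L\asymp\ln\ln x$ be the largest $l$ with $N_l(x)>0$, and put $\epsilon_x:=x^{-1/p}\sqrt{\ln\ln x}$. Since $Lx\asymp\epsilon_x^{-p}[\ln\ln(1/\epsilon_x)]^{1+p/2}$, it is enough to bound the entropy above and below by multiples of $Lx$, at fixed multiples of $\epsilon_x$.

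For the upper estimate, take $b_k:=\tau_k2^{-l}\max\{x,x_k\}^{-2/p}$ on $G_l$. Then
$$
J(b)=\frac1p\sum_{l\leq L}\int_0^xN_l(y)\,\frac{dy}y\leq ALx.
$$
For $j\geq0$, consider the degrees $k\in G_l$ with $2^{j-1}x<\max\{x,x_k\}\leq2^jx$. There are none unless $l\leq L+j+1$. On them, $w_k(x)\leq A2^l(1+j)$ and $\sum b_k\leq A2^{-l}(2^jx)^{1-2/p}$. The subadditivity of $D_x$ gives
$$
D_x(b)\leq A\sum_{j\geq0}(L+j+2)\sqrt{1+j}\,(2^jx)^{1/2-1/p}\leq ALx^{1/2-1/p}.
$$
Proposition \ref{sidak} with $n=x$ now yields $\ln\Cv(\epsilon_x,I_K)\leq ALx$.

For the lower estimate, let $E$ be the union, over $L/2\leq l\leq L$, of the sets $E_l:=\{k\in G_l:\kappa x<x_k\leq x\}$. For a small fixed $\kappa>0$, each $\mathcal{V}_{E_l}$ has dimension of order $x$, so $N\asymp Lx$. On $E_l$ we have $w_k(N)=2^l\ln2+O(\ln L)$. For large $x$ this means that $E_l=E\cap\Lambda_{l-1}(N)$ and $\pi_{l-1}\asymp1/L$. Therefore
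$$
\sum_{k\in E}\tau_k\ln\big(\omega(E)\sqrt{\mu_k}\big)=\frac12\sum_l\sum_{k\in E_l}\tau_k\ln\frac{2^{l-1}\mu_k}{\pi_{l-1}}\geq N\ln\frac{\epsilon_x}A.
$$
Hence $\LK(\epsilon_x/(eA))\geq N$, and Theorem \ref{thmcov} finishes the proof. \eop

\medskip

The factor $[\ln\ln(1/\epsilon)]^{p/2}$ in this example comes from the denominators $\pi_l$ in \eqref{omega}. So the Shannon entropy term in $\omega(E)$ affects the order of the covering numbers of a single kernel.

\section{The assumptions on the dimension and on the exponent}\label{final}

All three theorems fail on the circle. For $k\geq1$, every $f\in H^k(\mathbb{S}^1)$ satisfies $\|f\|_\infty=\sqrt2\|f\|_2$. So the volume ratio in $H^k(\mathbb{S}^1)$ does not depend on $k$, and neither do the covering numbers and the small ball probabilities of the kernel $\cos k(\vartheta-\vartheta')$. However, for this kernel $\omega(\{k\})$, $\LK(\epsilon)$ and $\Psi_K(\epsilon)$ all tend to infinity with $k$.

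The upper estimate in Theorem \ref{thmcov} and Corollary \ref{order} fail for $p=2$, even for decreasing coefficients. Take $d\geq2$ and $a_k=(k+2)^{-1}[\ln(k+2)]^{-3/2}$. This is a Schoenberg sequence, like every non-negative summable sequence; in particular, the decay $O(k^{-d})$ discussed in \cite[Section 5]{JG} is not automatic. Proposition \ref{power} gives $\LK(\epsilon)=O(\epsilon^{-2})$.

On the other hand, $a_{\geq m}\asymp(\ln m)^{-1/2}$, and the functions
$$
f_x(y):=a_{\geq m}^{-1/2}\sum_{k\geq m}a_kP_k(x\cdot y),\qquad x\in\Sd,
$$
belong to $B_K$. By \eqref{legendre}, $f_x(x)-f_y(x)\geq\frac12\sqrt{a_{\geq m}}$ whenever the geodesic distance between $x$ and $y$ lies between $A/m$ and $\pi/2$. Choosing separated points in a cap of radius $\pi/4$, we get $\ln\Cv(\sqrt{a_{\geq m}}/5,I_K)\geq d\ln m-A$. Hence $\ln\Cv(\epsilon,I_K)\geq\epsilon^{-4}/A$ for small $\epsilon$.

We do not determine the order of the covering numbers outside the range of Corollary \ref{order}, and we have not optimized the dimensional constants.

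\medskip

\noindent{\textsc{Keywords}:} isotropic kernel; covering numbers; spherical harmonics; volume estimates; small ball probabilities

\smallskip

\noindent{\textsc{MSC}:} 47B06; 41A46; 46E22; 60G60

\end{document}
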